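# Sharp Limits on the Spectral Error of Pruning a Gaussian Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Guha, Dubey and Huo (2023) for Magnitude-Based Pruning (MBP) rests on an estimate of the spectral error made when one particular rule prunes a Gaussian layer. We determine how small this error can be over all pruning methods, at both ends of the sparsity range. Let the layer be $n\times n$, normalized to have spectral norm $2+o(1)$. When a small fraction $q$ of the weights is removed, the best mask has error $(2+o(1))\sqrt{\pi/6}\,q^{3/2}$, so removing the smallest weights is asymptotically optimal. If the surviving weights may be updated, the optimal constant drops from $2$ to exactly $3\pi/8$. When only a small fraction $\chi$ is kept, magnitudes are a poor guide. With $h=\chi\log(1/\chi)$, MBP improves on the zero matrix by $\Theta(h)$, the best mask by $\Theta(h^{4/7})$, and the best sparse matrix by $\Theta(h^{2/5})$. These two rates hold down to one weight per row, and randomized polynomial-time constructions attain them.

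## 1 Introduction

Pruning reduces the cost of a trained network by setting many of its weights to zero (Han et al., 2015). It also offers a route to generalization bounds, because a network that is close to one with few parameters falls under the compression framework of Arora et al. (2018). Guha et al. (2023) take this route for MBP. They model each layer $A$ as a Gaussian matrix, bound $\|A-\hat A\|$ for its pruned version $\hat A$, propagate that error through the network, and count the remaining parameters by sketching. The trade-off between sparsity and spectral error therefore governs how much their argument can give.

They analyze a rule that looks at each weight separately. Such a rule leaves an error matrix with independent entries, whose norm is about twice its root mean square singular value. A method that sees the whole layer might do better. It could choose the deleted weights to form a nearly orthogonal matrix, aim at the top singular vectors, or adjust the weights that it keeps. Lower bounds are difficult here because the support is chosen after the weights are seen, among exponentially many candidates.

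We settle the question when few weights are removed and when few are kept. Write $\sigma_q=\sqrt{\pi/6}\,q^{3/2}$ and $h=\chi\log(1/\chi)$. The table gives the leading behavior of the error $\|A-\hat A\|/\sqrt n$ for unit-variance weights.

| Method | Error, fraction $q\to0$ removed | $2-{}$error, fraction $\chi\to0$ kept |
|---|---|---|
| Randomized rule of Guha et al. | $2q^{3/2}$ | $3\chi$ |
| Removing the smallest weights | $2\sigma_q$ | $2h$ |
| **Best mask** | $2\sigma_q$ | $\Theta(h^{4/7})$ |
| **Best sparse matrix** | $\frac{3\pi}{8}\sigma_q$ | $\Theta(h^{2/5})$ |

The first two rows follow from the norm limit of Yin et al. (1988), with $n\to\infty$ taken first. The last two rows are our results.

**Contributions.** We prove that no mask beats magnitude thresholding to leading order when few weights are removed, and that weight updates gain exactly a factor $16/(3\pi)$ (Theorem 4.4). We find the optimal rates, including their logarithms, when few weights are kept (Theorem 5.4). We then compute the largest fraction of weights that any method can remove while meeting the perturbation condition used by Guha et al. (Corollary 6.1).

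## 2 Related Works

### 2.1 Error Bounds for Pruning

Qian and Klabjan (2021) and Guha et al. (2023) give upper bounds for entrywise rules on random layers. In our normalization, the bound of Guha et al. is $O(q^{5/4})$. Weight updates go back to Hassibi and Stork (1993). El Cheairi et al. (2025) prove that wide networks admit compressions with small approximation error. Entrywise sparsification in spectral norm was developed by Achlioptas and McSherry (2007) and by Arora et al. (2006), whose randomized rounding we use.

To our knowledge, the only lower bound previously available for arbitrary supports is the elementary inequality $\|\Delta\|\ge\|\Delta\|_F/\sqrt n$. It gives error at least $(1-o(1))\sigma_q$ in the first regime and $1-o(1)$ in the second.

### 2.2 Modifying Random Matrices

Rebrova and Vershynin (2018) and Jain et al. (2020) delete entries of heavy-tailed matrices to restore a norm of order $\sqrt n$. Our question concerns the constant in front of $\sqrt n$. Our constant $2$ resembles the weighted Alon–Boppana bound of Srivastava and Trevisan (2018), but our supports contain many short cycles.

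The closest result to our lower bound is due to Augeri (2024). She shows that the large deviations of the spectrum of a sparse Wigner matrix are confined to solutions of quadratic vector equations. Lemma 4.2(a) is a version of that phenomenon. We give a direct cavity proof, which also yields the two further statements that pruning requires.

Feige and Grinberg (2025) use a function of a random matrix to flatten its spectrum through a set of free entries, in their study of the Lovász theta function. We use the same idea. Their support is prescribed, and their upper bounds rely on unproven assumptions. For a prescribed random support, the lower bound with constant $3\pi/8$ follows at once from duality. Our contribution is to attain it, and to prove it for every choice of support. The exponent $2/5$ also appears in the physics of vector spin glasses, where a diagonal perturbation is optimized (Hastings, 2000).

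## 3 Preliminary

### 3.1 Notation

The width is $n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The matrix $A_\Omega$ agrees with $A$ on $\Omega$ and vanishes elsewhere. The dilation of $X$ is
$$\breve X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
For $H\subset[n]^2$, the set $\breve H$ consists of the $2|H|$ corresponding positions of the dilation.

The letter $g$ denotes a standard normal variable, and $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$. Recall that $\int|x|\,d\mu_{\rm sc}=8/(3\pi)$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. For random quantities, limits and $o(\cdot)$ are in probability. The constants $c,C>0$ may change from line to line.

### 3.2 Random Matrix Tools

Besides standard concentration inequalities, we use the following published results.

**Fact 3.1** (Bandeira and van Handel, 2016). Suppose an $n\times n$ matrix has independent, symmetrically distributed entries bounded by $w$, and the variances in each row and column sum to at most $v^2$. If $v/(w\sqrt{\log n})\to\infty$, its norm is at most $(2+o(1))v$.

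**Fact 3.2** (Ajanki et al., 2019, Theorem 2.1). Let $S$ be an $N\times N$ symmetric matrix with nonnegative entries and row sums at most $\rho$. For $\operatorname{Im}z>0$, the system
$$m_j=\frac1{z-(Sm)_j}\tag{1}$$
has a unique solution with all $\operatorname{Im}m_j<0$. It has the form $m_j(z)=\int(z-x)^{-1}d\nu_j(x)$, where each $\nu_j$ is a symmetric probability measure on $[-2\sqrt\rho,2\sqrt\rho]$. We write $\nu_S=N^{-1}\sum_j\nu_j$.

**Fact 3.3** (Sidorenko, 1993). For such an $S$ and any tree $(V,E)$,
$$\frac1N\sum_{\iota:V\to[N]}\ \prod_{uv\in E}S_{\iota(u)\iota(v)}\ge\Big(\frac1N\sum_{j,k}S_{jk}\Big)^{|E|}.$$

**Fact 3.4** (a consequence of Bloemendal et al., 2014, Theorem 2.10). Let $A$ be an $n\times n$ standard Gaussian matrix, and let $s_1\ge\dots\ge s_n$ be the singular values of $A/\sqrt n$. W.h.p., for all $k$,
$$c(k/n)^{2/3}-n^{-3/5}\le2-s_k\le C(k/n)^{2/3}+n^{-3/5}.$$

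**Fact 3.5** (Tikhomirov, 2018, Theorem 3). Suppose an $n\times n$ matrix has i.i.d. centered isotropic rows $y_j$, with $\mathbb E|\langle y_j,x\rangle|^3\le B$ for all unit $x$. W.h.p. its norm is at most $C_B\max_j\|y_j\|$.

**Fact 3.6** (Brailovskaya and van Handel, 2024, Section 2.3). Let $X$ be a sum of independent centered symmetric $2n\times2n$ matrices, with $\|\mathbb EX^2\|\le\sigma^2\le1$. Suppose each summand, and the covariance matrix of the entries of $X$, has norm $O(n^{-c})$. Then $\|X\|\le2\sigma+o(1)$.

### 3.3 Preliminary Assumptions

We adopt the weight model of Guha et al. for a square layer. Their variance parameter only rescales the error, so we set it to one.

**Assumption 3.7.** The layer $A\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1)$ entries.

**Definition 3.8.** Let $\mathcal E_{\rm free}(q)$ be the minimum of $\|A-\hat A\|/\sqrt n$ over all $\hat A$ with at least $qn^2$ zero entries. Let $\mathcal E_{\rm mask}(q)$ be the same minimum under the additional constraint $\hat A_{jk}\in\{0,A_{jk}\}$.

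Our theorems let $q$ depend on $n$ and approach its limit arbitrarily slowly. They therefore also cover the limit in which $n\to\infty$ first.

## 4 Removing Few Weights

A method with small error must take most of its deletions from the set $H$ of small weights. This set is sparse and random. We show that a matrix with bounded entries on such a set has the spectrum of a random matrix, however its entries are chosen. A mask may also delete some large weights, and we show that these cannot cancel the small ones.

### 4.1 Matrices on a Sparse Random Support

Fix $K\ge1$. Let $p\to0$ with $np/\log n\to\infty$, and put $b=(np)^{-1/2}$. Let $H$ contain each element of $[n]^2$ independently with probability $p$. Let $\mathcal Y$ be a random finite family of matrices, independent of $H$. We consider random real $n\times n$ matrices $X$ and $Y$, depending on $H$ and $\mathcal Y$ in any way, such that w.h.p.:

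- **(X)** $X$ is supported on $H$, and $|X_{jk}|\le Kb$ for all $j,k$.
- **(Y)** $Y\in\mathcal Y$, $\ \log|\mathcal Y|\le Kn^2p$, and $\|X+Y\|\le K$.

Statements that do not mention $Y$ require only (X).

**Lemma 4.1.** Fix $\eta>0$, let $G=(\mathrm i\eta-\breve X)^{-1}$, and let $F$ be $G$ or $G\breve Y$. Then
$$b\sum_{(j,k)\in\breve H}\big|F_{kj}-\breve X_{jk}G_{kk}F_{jj}\big|=o(n).$$

The proof hides a small random part of $H$. Only $e^{O(n^2p)}$ discretized matrices can be built from the visible part, while locating a constant fraction of the hidden part takes order $n^2p\log(1/p)$ bits. So none of their resolvents is large on the hidden positions.

**Lemma 4.2.** Let $S_{jk}=\breve X_{jk}^2$, and let $f$ be a fixed continuous function vanishing at infinity.

(a) $\frac1{2n}\operatorname{tr}f(\breve X)=\int f\,d\nu_S+o(1)$. The same holds for $f(x)=|x|$.

(b) $\operatorname{tr}\big(f(\breve X)\breve Y\big)=o(n)$.

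(c) If the row sums of $S$ are uniformly $1+o(1)$, then
$$b\sum_{(j,k)\in\breve H}\Big|f(\breve X)_{jk}-\breve X_{jk}\int xf(x)\,d\mu_{\rm sc}\Big|=o(n).$$

A pruning method can still choose the profile $S$. The next lemma shows that a constant profile is best.

**Lemma 4.3.** Let $S$ be as in Fact 3.2, let $\tau^2$ be its average row sum, and let $\mathrm{Cat}_k$ be the $k$th Catalan number. Then
$$\int x^{2k}d\nu_S\ge\mathrm{Cat}_k\,\tau^{2k},\qquad\int|x|\,d\nu_S\le\frac{8\tau}{3\pi}.$$

### 4.2 The Optimal Constants

**Theorem 4.4.** If $q\to0$ and $nq/\log n\to\infty$, then
$$\frac{\mathcal E_{\rm mask}(q)}{\sigma_q}\to2,\qquad\frac{\mathcal E_{\rm free}(q)}{\sigma_q}\to\frac{3\pi}8.$$

For the lower bounds, we test the error matrix against an odd power of its small deleted entries $X$, or against $X$ itself. For the construction, Lemma 4.2(c) shows that a scaled polar factor of $X$ nearly agrees with $X$ on $H$. We use the low-order digits of the weights to make this agreement exact on almost all of $H$. Complete proofs are in Appendix A.

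## 5 Keeping Few Weights

In this section $1/n\le\chi\to0$ and $h=\chi\log(1/\chi)$. The zero matrix has error $2+o(1)$. To gain $\delta$ over it, a method must lower about $n\delta^{3/2}$ singular values at once.

### 5.1 Lower Bounds

The top singular vectors are delocalized, which limits what a sparse matrix can do to them.

**Lemma 5.1.** W.h.p., $\mathcal E_{\rm mask}(1-\chi)\ge2-Ch^{4/7}$ and $\mathcal E_{\rm free}(1-\chi)\ge2-Ch^{2/5}$.

### 5.2 Matching Constructions

Let $n^{-4/7}\le\delta\to0$, and set
$$r=\lceil C_0n\delta^{3/2}\rceil,\qquad\ell=\tfrac1{10}\sqrt{\log(1/\delta)}.$$
By Fact 3.4 we can fix an absolute constant $C_0\ge1$ so that $s_{r+1}\le2-\delta$ w.h.p. Let $U,V\in\mathbb R^{n\times r}$ hold the top left and right singular vectors of $A$.

Subtracting $\delta\sqrt n\,UV^\top$ would give the desired gain, but this matrix is dense. We first replace it by a matrix whose entrywise $\ell_1$ norm is smaller by a factor of order $\ell$.

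**Lemma 5.2.** From $A$ and independent randomness one can construct a matrix $M$ such that, w.h.p.:

1. $\|M-\delta\sqrt n\,UV^\top\|=o(\delta\sqrt n)$.
2. Every row and column of $M$ has $\ell_1$ norm at most $Cn\delta^{7/4}/\ell$.
3. Every entry satisfies $|M_{jk}|\le\delta^{1.7}$.

We then sample a sparse matrix with mean $M$. The sampling noise can have normalized norm of order $\sqrt\delta$, which far exceeds the gain. However, it moves the edge of the spectrum only at second order.

**Lemma 5.3.** There is an absolute constant $c_1>0$ with the following property. Suppose that, given $A$ and the randomness used for $M$, the matrix $N$ has independent centered entries. Suppose that w.h.p. these entries are bounded by $n^{2/5}$, have variances at most $\delta n^{1/10}$, and have variance sums at most $c_1\delta n$ in every row and column. Then w.h.p.
$$\|A-M+N\|\le(2-\delta/3)\sqrt n.$$

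**Theorem 5.4.** There are absolute constants $c,C>0$ such that, if $1/n\le\chi\to0$, then w.h.p.
$$ch^{4/7}\le2-\mathcal E_{\rm mask}(1-\chi)\le Ch^{4/7},\qquad ch^{2/5}\le2-\mathcal E_{\rm free}(1-\chi)\le Ch^{2/5}.$$
If $\chi n/\log n\to\infty$, the gains $ch^{4/7}$ and $ch^{2/5}$ are attained with at most $\chi n$ nonzeros in every row and column.

The last statement is the row and column condition that Guha et al. need for sketching. Complete proofs are in Appendix B.

## 6 Consequences for Compression Bounds

For a network of depth $L$, Guha et al. use the perturbation lemma of Neyshabur et al. (2018). It requires $\|A-\hat A\|\le\|A\|/L$ in each layer. Their rule meets this condition up to $q\approx L^{-2/3}$.

**Corollary 6.1.** Let $L\to\infty$ with $L=o((n/\log n)^{3/2})$. The largest fraction of zeros compatible with $\|A-\hat A\|\le\|A\|/L$ is $(\alpha+o(1))L^{-2/3}$, where
$$\alpha=(6/\pi)^{1/3}\approx1.24\ \text{ for masks},\qquad\alpha=\frac8{3^{1/3}\pi}\approx1.77\ \text{ with weight updates}.$$

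*Proof.* We have $\|A\|/\sqrt n\to2$, and both optimal errors are nondecreasing in $q$. The stated values solve $2\sigma_q=2/L$ and $\frac{3\pi}8\sigma_q=2/L$. Apply Theorem 4.4 at $q=(\alpha\pm\varepsilon)L^{-2/3}$. ∎

So under this condition, no pruning method removes more than about $1.77$ times as many weights as the rule they analyze.

## 7 Conclusion

We have found the optimal spectral error of pruning a Gaussian layer at both extremes of sparsity. When few weights are removed, magnitudes identify an optimal mask, and updates gain a fixed factor. When few are kept, the singular vectors matter and the exponents change. It remains open to find the constants in Theorem 5.4 and the optimal error at a fixed sparsity such as $q=1/2$.

**Limitations.** Our results are asymptotic and concern square Gaussian layers, and we report no experiments. The lower bounds restrict arguments that approximate each layer in spectral norm. They are not lower bounds on the test error of a pruned network.

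## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- O. Ajanki, L. Erdős and T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. AMS*, 2019.
- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- S. Arora, E. Hazan and S. Kale. A fast random sampling algorithm for sparsifying matrices. *RANDOM*, 2006.
- F. Augeri. Large deviations of the empirical spectral measure of supercritical sparse Wigner matrices. arXiv preprint, 2024.
- A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014.
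- T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024. arXiv:2201.05142.
- H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- U. Feige and V. Grinberg. Upper bounds on the theta function of random graphs. arXiv preprint, 2025.
- E. K. Guha, P. Dubey and X. Huo. Generalization bounds for magnitude-based pruning via sparse matrix sketching. arXiv:2305.18789, 2023.
- S. Han, J. Pool, J. Tran and W. Dally. Learning both weights and connections for efficient neural networks. *NeurIPS*, 2015.
- B. Hassibi and D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *NeurIPS*, 1993.
- M. B. Hastings. Ground state and spin-glass phase of the large-N infinite-range spin glass via supersymmetry. *J. Stat. Phys.*, 2000.
- V. Jain, A. Sah and M. Sawhney. Optimal and algorithmic norm regularization of random matrices. arXiv:2012.00175, 2020.
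- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- X. Qian and D. Klabjan. A probabilistic approach to neural network pruning. *ICML*, 2021.
- E. Rebrova and R. Vershynin. Norms of random matrices: local and global problems. *Adv. Math.*, 2018.
- A. Sidorenko. A correlation inequality for bipartite graphs. *Graphs Combin.*, 1993.
- N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.
- K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018. arXiv:1606.03557.
- Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*, 1988.

## Appendix A. Proofs for Removing Few Weights

In A.1 and A.2, the letters $X$ and $Y$ denote the dilations, $z=\mathrm i\eta$, and constants may depend on $K$ and $\eta$. Let $\mathcal G$ be the event that the relevant hypotheses (X) and (Y) hold and that $H$ has at most $2np$ elements in each row and column. This event holds w.h.p. On it, $b^2|\breve H|\le4n$ and the row sums of $S$ are at most $2K^2$.

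### A.1 Proof of Lemma 4.1

Write $F=GT$ with $T\in\{I,Y\}$, and work on $\mathcal G$. The columns of $T$ have norm at most $C$, since $Y=(X+Y)-X$. Also $\|F\|\le C$, since $GY=G(X+Y)-zG+I$. Let $\Xi(X)$ denote the quantity to be bounded.

**Step 1: hiding entries.** Fix $\theta\in(0,1)$. Using fresh coins, put each element of $H$ in $H''$ with probability $\theta$, and let $H'=H\setminus H''$. Form $X'$ by rounding the entries of $X$ toward zero to multiples of $\theta b$ and setting those in $\breve H''$ to zero. Then $D=X-X'$ satisfies $\mathbb E[\|D\|_F^2\mathbf 1_{\mathcal G}]\le C\theta n$.

Let $G'=(z-X')^{-1}$ and $F'=G'T$. Define $\Xi(X')$ from these matrices, still summing over all of $\breve H$. The identities $G-G'=G'DG$ and $F-F'=G'DF$ give
$$\|G-G'\|_F+\|F-F'\|_F\le C\|D\|_F.$$
All entries of $G,G',F,F'$ are bounded by $C$, as are the row and column norms of $X'$. Replace $F_{kj}$, $X_{jk}$, $G_{kk}$ and $F_{jj}$ by their primed versions one at a time. Each replacement changes the array of summands by at most $C\|D\|_F$ in Euclidean norm. By Cauchy–Schwarz,
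$$|\Xi(X)-\Xi(X')|\le C\sqrt n\,\|D\|_F.\tag{2}$$

**Step 2: removing one entry.** For $(j,k)\in\breve H$, write $e=\{j,k\}$ and $E=X'_{jk}(e_je_k^\top+e_ke_j^\top)$. Let $G^e=(z-X'+E)^{-1}$ and $F^e=G^eT$. The expansion $G^e=G'-G'EG'+G'EG^eEG'$ gives
$$F'_{kj}-X'_{jk}G'_{kk}F'_{jj}=F^e_{kj}+X'_{jk}G'_{kj}F'_{kj}+O(b^2).$$
Since $\|G'\|_F\|F'\|_F\le Cn$, we obtain
$$\Xi(X')\le b\sum_{\breve H}|F^e_{kj}|+Cbn.\tag{3}$$
The matrix $F^e$ does not depend on the coin of $e$, and it equals $F'$ when $e$ is hidden. The event $\mathcal G$ does not depend on any coin. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,b\sum_{\breve H}|F^e_{kj}|\Big]=\frac1\theta\,\mathbb E\Big[\mathbf 1_{\mathcal G}\,b\sum_{\breve H''}|F'_{kj}|\Big].\tag{4}$$

**Step 3: a union bound.** Condition on $H'$ and $\mathcal Y$. Each position outside $H'$ now belongs to $H''$ independently, with probability $\theta p/(1-(1-\theta)p)\le p$.

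Let $\mathcal F$ consist of all matrices of Frobenius norm at most $C\sqrt n$ that can arise as $F'$ from a rounded matrix on $H'$ and an admissible $T$. This family is determined by $H'$ and $\mathcal Y$. On $\mathcal G$ it contains $F'$, and
$$|\mathcal F|\le(2K/\theta+1)^{2n^2p}e^{Kn^2p}=e^{C_\theta n^2p}.$$

Fix $\kappa\in(0,1)$ and a member of $\mathcal F$. Call a position of $[n]^2$ large if one of the two corresponding entries exceeds $\kappa b$ in modulus. There are at most $Cn^2p/\kappa^2$ large positions. The probability that $H''$ contains at least $\kappa^2n^2p$ of them is at most $(Cp/\kappa^4)^{\kappa^2n^2p}$. Because $p\to0$, this remains $o(1)$ after multiplication by $e^{C_\theta n^2p}$. So w.h.p.
$$b\sum_{\breve H''}|F'_{kj}|\le\kappa b^2|\breve H|+b\sqrt{2\kappa^2n^2p}\,\|F'\|_F\le C\kappa n.$$
On $\mathcal G$ the left side is always at most $Cn$. Since $\kappa$ is arbitrary, (4) is $o(n)$.

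Combining (2)–(4) gives $\limsup_n\mathbb E[\Xi(X)\mathbf 1_{\mathcal G}]/n\le C\sqrt\theta$. Let $\theta\to0$. ∎

### A.2 Proof of Lemma 4.2

We first treat $f(x)=(z-x)^{-1}$ with $\eta>2K$. Put $\gamma_j=G_{jj}$. Since $|X_{jk}|\le Kb$, Lemma 4.1 implies
$$\sum_j\big|(XF)_{jj}-(S\gamma)_jF_{jj}\big|=o(n).$$
We have $XF=zF-T$. Also $|z-(S\gamma)_j|\ge\eta$, because $\operatorname{Im}\gamma_k<0$ for all $k$. Therefore
$$\sum_j\Big|F_{jj}-\frac{T_{jj}}{z-(S\gamma)_j}\Big|=o(n).\tag{5}$$

For $T=Y$, the diagonal of $T$ vanishes, and (5) gives (b).

For $T=I$, comparing (5) with (1) gives
$$\sum_j|\gamma_j-m_j|\le\frac{2K^2}{\eta^2}\sum_j|\gamma_j-m_j|+o(n).$$
The factor $2K^2/\eta^2$ is below $1/2$, so (a) follows.

Under the hypothesis of (c), make the same comparison with the scalar $m=\int f\,d\mu_{\rm sc}$, which solves $m=1/(z-m)$. It gives $\sum_j|\gamma_j-m|=o(n)$. Lemma 4.1 and the degree bound then give $b\sum_{\breve H}|G_{jk}-m^2X_{jk}|=o(n)$. This is (c), since $m^2=zm-1=\int xf\,d\mu_{\rm sc}$.

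These functions $f$ and their conjugates span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite measure annihilating them has a Cauchy transform that vanishes off $\mathbb R$ by analyticity, so the measure is zero. On $\mathcal G$, each of the three errors, normalized by $n$ in (b) and (c), is a seminorm in $f$ bounded by $C\|f\|_\infty$. Thus (a)–(c) extend to $C_0(\mathbb R)$.

Finally, both measures in (a) have second moment at most $2K^2$. Truncation extends (a) to $|x|$. ∎

### A.3 Proof of Lemma 4.3

Let $\mu_j^{(k)}=\int x^{2k}d\nu_j$. Expanding (1) at infinity gives
$$\mu_j^{(k+1)}=\sum_{a=0}^k\mu_j^{(a)}\,(S\mu^{(k-a)})_j.$$
This is the recursion for rooted plane trees. So $\int x^{2k}d\nu_S$ is the sum of the left side of Fact 3.3 over the $\mathrm{Cat}_k$ such trees with $k$ edges. This proves the first inequality.

For the second, symmetry of $\nu_j$ gives $m_j(\mathrm i\eta)=-\mathrm iv_j$ with $v_j>0$. Equation (1) becomes $v_j(Sv)_j=1-\eta v_j$. Let $\bar v$ be the average of the $v_j$. The AM–GM inequality gives
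$$\bar v^2\ge v_jv_k\Big(3-\frac{v_j+v_k}{\bar v}\Big).$$
Multiply by $S_{jk}/N$, sum over $j,k$, and apply Jensen's inequality to a convex quadratic:
$$\tau^2\bar v^2\ge\frac1N\sum_j(1-\eta v_j)\Big(3-\frac{2v_j}{\bar v}\Big)\ge1-\eta\bar v.$$
For the semicircle law of variance $\tau^2$, the corresponding value $v_*$ solves $\tau^2v_*^2=1-\eta v_*$. Hence $\bar v\ge v_*$, and
$$\int\frac{x^2}{x^2+\eta^2}\,d\nu_S=1-\eta\bar v\le1-\eta v_*.$$
Now integrate over $\eta$, using $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+\eta^2}\,d\eta$. This bounds $\int|x|\,d\nu_S$ by the semicircle value $8\tau/(3\pi)$. ∎

### A.4 Proof of Theorem 4.4

**Upper bound for masks.** Fix $\kappa>0$ and put $p=(1+\kappa)q$. Delete the entries with $|A_{jk}|\le u$, where $\mathbb P(|g|\le u)=p$. Then $u\sim p\sqrt{\pi/2}$, and at least $qn^2$ entries are deleted w.h.p. The error entries are independent, symmetric and bounded by $u$, with variance $(1+o(1))pu^2/3\sim\sigma_p^2$. Fact 3.1 bounds the error by $(2+o(1))\sigma_p$. Let $\kappa\to0$.

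**Setup for the lower bounds.** Take a minimizer $\hat A$ in either problem, with zero set $\Omega$. Put $\Delta=(A-\hat A)/(\sigma_q\sqrt n)$. By the preceding paragraph, $\|\Delta\|\le3$ w.h.p. Consequently
$$\|A_\Omega\|_F^2\le9\sigma_q^2n^2\le5q^3n^2.\tag{6}$$
Fix $J\ge3$, and define
$$H=\{(j,k):|A_{jk}|\le Jq\},\qquad X=\frac{A_{\Omega\cap H}}{\sigma_q\sqrt n},\qquad\tau^2=\frac{\|X\|_F^2}n.$$
Here $p\sim Jq\sqrt{2/\pi}$, and (X) holds with $K$ depending only on $J$. The average row sum of $S$ is $\tau^2$.

By (6), $|\Omega\cap H|\ge aqn^2$ with $a=1-5/J^2$. For $u=aq\sqrt{\pi/2}$, we have $\mathbb E(u^2-g^2)_+\sim\frac23aqu^2$. By Chebyshev's inequality,
$$\|A_{\Omega\cap H}\|_F^2\ge u^2aqn^2-\sum_{j,k}(u^2-A_{jk}^2)_+=(1+o(1))\tfrac13u^2aqn^2.$$
This says that
$$\tau^2\ge a^3-o(1).\tag{7}$$

**Lower bound with updates.** The matrices $\Delta$ and $X$ agree on the support of $X$. Lemmas 4.2(a) and 4.3 give
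$$n\tau^2=\langle\Delta,X\rangle\le\|\Delta\|\,\|X\|_*\le n\|\Delta\|\Big(\frac{8\tau}{3\pi}+o(1)\Big).$$
By (7), $\|\Delta\|\ge\frac{3\pi}8a^{3/2}-o(1)$. Let $J\to\infty$.

**Lower bound for masks.** Now $\Delta=X+Y$ with $Y=A_{\Omega\setminus H}/(\sigma_q\sqrt n)$. Form $B$ from $A$ by replacing each entry in $H$ with a fresh normal variable conditioned on $|g|>Jq$. Then $B$ has i.i.d. entries and is independent of $H$. By (6), $Y$ belongs to
$$\mathcal Y=\Big\{\frac{B_T}{\sigma_q\sqrt n}:\ T\subset[n]^2,\ \|B_T\|_F^2\le5q^3n^2\Big\}.$$
We have $\mathbb Ee^{-B_{jk}^2/q^2}\le\mathbb Ee^{-g^2/q^2}\le q$. Therefore
$$\mathbb E|\mathcal Y|\le e^{5qn^2}\,\mathbb E\sum_Te^{-\|B_T\|_F^2/q^2}\le e^{5qn^2}(1+q)^{n^2}.$$
So $|\mathcal Y|\le e^{7qn^2}$ w.h.p., and (Y) holds after enlarging $K$.

Fix $k\ge1$. Choose a continuous compactly supported $f$ equal to $x^{2k-1}$ on $[-3K,3K]$. This interval contains the support of $\nu_S$ w.h.p. Let $\mu_{2k}=\int x^{2k}d\nu_S$. Lemma 4.2(a), Lemma 4.2(b) and Hölder's inequality give
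$$\mu_{2k}+o(1)=\frac1{2n}\operatorname{tr}\big(f(\breve X)\breve\Delta\big)\le\frac{\|\Delta\|}{2n}\operatorname{tr}|f|(\breve X)\le\|\Delta\|\big(\mu_{2k}^{1-1/(2k)}+o(1)\big).$$
By Lemma 4.3 and (7), $\|\Delta\|\ge\mathrm{Cat}_k^{1/(2k)}a^{3/2}-o(1)$. Let $k,J\to\infty$, and use $\mathrm{Cat}_k^{1/(2k)}\to2$.

**Upper bound with updates.** Fix $\kappa>0$ and an integer $m\ge2$. Let $\phi$ be the normal density and $p=(1+\kappa)q$. Let $u\sim p\sqrt{\pi/2}$ be the small solution of $2u\phi(u)=p$. Put $(j,k)$ in $H$ with probability $\mathbf 1\{|A_{jk}|\le u\}\,\phi(u)/\phi(A_{jk})$. Then $H$ has density $p$. Given $H$, the entries of $A$ on $H$ are independent and uniform on $[-u,u]$.

Split $[-u,u]$ into $m$ intervals of half-width $w=u/m$. On $H$, write $A_{jk}=A^\circ_{jk}+\xi_{jk}$, where $A^\circ_{jk}$ is the midpoint of the interval containing $A_{jk}$. Set $A^\circ=0$ elsewhere. Given $(H,A^\circ)$, the $\xi_{jk}$ are independent and uniform on $[-w,w]$.

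The entries of $A^\circ$ have variance $\varsigma^2=pu^2(1-m^{-2})/3$, so
$$pu^2/4\le\varsigma^2\le(1+o(1))\sigma_p^2.$$
The matrix $X=A^\circ/(\varsigma\sqrt n)$ satisfies (X) with $K=2$. By Bernstein's inequality, its squared row and column norms are uniformly $1+o(1)$.

By approximating $\frac{3\pi}8\operatorname{sign}(x)$, choose a real, continuous, compactly supported $f$ with
$$\int xf\,d\mu_{\rm sc}=1,\qquad\|f\|_\infty\le\frac{3\pi}8+\kappa.$$
Let $\Delta_0$ be $\varsigma\sqrt n$ times the upper right block of $f(\breve X)$, and put $E=A^\circ-\Delta_0$. By Lemma 4.2(c),
$$\sum_H|E_{jk}|=\varsigma\sqrt n\cdot o(n/b)=o(wn^2p).\tag{8}$$

On $H$ we have $A-\Delta_0=E+\xi$. Define
$$\Omega=\{(j,k)\in H:\ |E_{jk}+\xi_{jk}|\le w-|E_{jk}|\},\qquad N=(E+\xi)_\Omega.$$
Condition on $(H,A^\circ)$, which determines $E$. The variable $E_{jk}+\xi_{jk}$ is uniform on $[E_{jk}-w,E_{jk}+w]$. This interval contains the symmetric, possibly empty, interval used to define $\Omega$. So the entries of $N$ are independent, symmetric and bounded by $w$. Fact 3.1 gives, w.h.p.,
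$$\|N\|\le3w\sqrt{np}\le6\varsigma\sqrt n/m.$$
An element of $H$ is omitted from $\Omega$ with probability at most $|E_{jk}|/w$. By (8), $|\Omega|=(1-o(1))pn^2\ge qn^2$ w.h.p.

The matrix $\hat A=A-\Delta_0-N$ vanishes on $\Omega$, and
$$\frac{\|A-\hat A\|}{\sqrt n}\le\Big(\frac{3\pi}8+\kappa+\frac6m\Big)\varsigma.$$
Let $\kappa\to0$ and $m\to\infty$. ∎

## Appendix B. Proofs for Keeping Few Weights

Constants in this appendix are absolute, and $n$ is large. Write
$$W=A/\sqrt n=O_1\operatorname{diag}(s)O_2^\top.$$
With random signs on the singular vector pairs, $O_1$ and $O_2$ are independent Haar orthogonal matrices, independent of $s$. Every rank $r$ used below satisfies $n^{1/7}\le r=o(n)$. Let $U,V$ be the first $r$ columns of $O_1,O_2$, with rows $U_j,V_j$, and let $\Sigma=\operatorname{diag}(s_1,\dots,s_r)$.

Concentration on the sphere and a union bound give, w.h.p., for all $j,k$, all $m\ge r$ and $a\in\{1,2\}$,
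$$\Big|\frac nr\langle V_j,V_k\rangle-\mathbf 1_{j=k}\Big|\le C\sqrt{\frac{\log n}r},\qquad\sum_{i\le m}(O_a)_{ji}^2\le\frac{2m}n.\tag{9}$$

Let $Q=(Z_0^\top Z_0)^{1/2}$ for an independent $n\times r$ standard Gaussian matrix $Z_0$. By the polar decomposition, $\tilde U=UQ$ is a standard Gaussian matrix independent of $(V,s)$. Moreover, $\|Q/\sqrt n-I\|=o(1)$.

### B.1 Proof of Lemma 5.1

**Masks.** Define the norm $\|Z\|_{(\chi)}=\max_{|T|\le\chi n^2}\|Z_T\|_F$. Suppose the entries of $Z$ are centered normal variables with variances at most $v^2$. Taking $\lambda=4v^2\log(1/\chi)$ gives
$$\mathbb E\|Z\|_{(\chi)}^2\le\chi n^2\lambda+n^2\,\mathbb E(v^2g^2-\lambda)_+\le Chn^2v^2.$$
Apply this to $A$, and to $Z=\tilde UV^\top$ conditionally on $V$, with $v^2=2r/n$. The two norms are 1-Lipschitz functions of $A$ and $\tilde U$, respectively. By Gaussian concentration, w.h.p.
$$\|A\|_{(\chi)}\le Cn\sqrt h,\qquad\|Z\|_{(\chi)}\le C\sqrt{hnr}.$$

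Since $Z=UQV^\top$, we have $\|Z\|_*=\operatorname{tr}Q\ge r\sqrt n/2$ and $\langle Z,W\rangle=\operatorname{tr}(Q\Sigma)\ge s_r\operatorname{tr}Q$. So every set $T$ of at most $\chi n^2$ kept entries satisfies
$$\|W-W_T\|\ge\frac{\langle Z,W\rangle-\|Z_T\|_F\|W_T\|_F}{\|Z\|_*}\ge s_r-Ch\sqrt{n/r}.$$
Take $r=\lceil nh^{6/7}\rceil$ and apply Fact 3.4.

**Arbitrary sparse matrices.** For $T\subset[n]$, let $P_T$ be the projection of $\mathbb R^r$ onto the span of $\{V_k:k\in T\}$. Condition on $(V,s)$, with $s_1^2\le5$. Then $\|P_T\Sigma U_j\|$ is a $\sqrt5$-Lipschitz function of row $j$ of $O_1$, with second moment at most $5|T|/n$. For $|T|=t\ge1$, concentration on the sphere gives
$$\|P_T\Sigma U_j\|^2\le\frac{Ct\log(en/t)}n\tag{10}$$
except with probability $e^{-4t\log(en/t)}$. There are at most $e^{t\log(en/t)}$ sets of size $t$, and $t\log(en/t)\ge\log n$. So (10) holds for all $j$ and $T$ w.h.p.

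Let $\hat W$ have at most $\chi n^2$ nonzeros, with row supports $T_j$. Row $j$ of $\hat WV$ lies in the range of $P_{T_j}$. Therefore
$$r\|W-\hat W\|^2\ge\|U\Sigma-\hat WV\|_F^2\ge\|U\Sigma\|_F^2-\sum_j\|P_{T_j}\Sigma U_j\|^2\ge rs_r^2-Chn.$$
The last step uses (10) and the fact that $t\log(en/t)$ is concave and increasing on $[0,n]$. Take $r=\lceil nh^{3/5}\rceil$ and apply Fact 3.4. ∎

### B.2 Proof of Lemma 5.2

Let $\psi$ be the odd function with $\psi(x)=\min\{(x-\ell)_+,1\}$ for $x\ge0$. Put
$$a_0=\mathbb E|\psi(g)|,\qquad a_1=\mathbb E[g\psi(g)]=\mathbb E\psi'(g).$$
Then $a_0\ge e^{-\ell^2}=\delta^{1/100}$ and $\ell a_0\le a_1\le1$.

Let $\Lambda=\sqrt{n/r}$, which has order $\delta^{-3/4}$. Obtain $\tilde V$ by normalizing each row of $V$ to unit length. By (9), $\|\tilde V-\Lambda V\|=o(\Lambda)$. Applying $\psi$ entrywise, define
$$M=\frac\delta{a_1\Lambda}\,\psi(\tilde U\tilde V^\top).$$
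We condition on a $V$ satisfying (9). Each entry of $\tilde U\tilde V^\top$ is then standard normal.

**Properties 2 and 3.** The entries of $M$ are at most $C\delta^{7/4-1/100}\le\delta^{1.7}$ in modulus. The $\ell_1$ norm of any row or column of $\psi(\tilde U\tilde V^\top)$ has mean $na_0$. It is a $2n/\sqrt r$-Lipschitz function of $\tilde U$, so it exceeds $2na_0$ with probability at most $e^{-a_0^2r/8}$. Since $a_0^2r\ge n^{1/8}$, a union bound applies. Together with $a_0/a_1\le1/\ell$, this proves property 2.

**Property 1.** Write $\psi(x)=a_1x+\psi_0(x)$. The linear part contributes $(\delta/\Lambda)UQ\tilde V^\top$ to $M$. This differs from $\delta\sqrt n\,UV^\top$ by $o(\delta\sqrt n)$ in norm. It remains to bound $\Phi=\psi_0(\tilde U\tilde V^\top)$, whose rows $y_j$ are i.i.d. and centered.

The function $\psi_0$ is odd and 1-Lipschitz, and its Hermite expansion starts in degree three. Let $\Gamma=\tilde V\tilde V^\top$. By the Hermite expansion, the covariance of coordinates $j$ and $k$ of a row has modulus at most $|\Gamma_{jk}|^3$. Also $\sum_k\Gamma_{jk}^2\le\|\Gamma\|\le2\Lambda^2$. Bounding the norm by the largest absolute row sum and using (9),
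$$\|\operatorname{Cov}(y_1)\|\le1+C\Lambda^2\sqrt{\frac{\log n}r}\le\Lambda^2\delta^{1/9}.$$
Here we used $\sqrt{(\log n)/r}\le n^{-1/15}\le\delta^{7/60}$.

For a unit vector $x$, the variable $\langle y_1,x\rangle$ is a centered $2\Lambda$-Lipschitz function of a Gaussian vector. Its $L^4$ norm is thus at most $C\Lambda$. Interpolating between $L^2$ and $L^4$,
$$\|\langle y_1,x\rangle\|_{L^3}\le(\Lambda\delta^{1/18})^{1/3}(C\Lambda)^{2/3}=:\beta,\qquad1\le\beta\le C\Lambda\delta^{1/54}.$$

In particular, $\operatorname{Cov}(y_1)\preceq\beta^2I$. Add to each $y_j/\beta$ an independent normal vector with covariance $I-\operatorname{Cov}(y_1)/\beta^2$. The resulting rows are isotropic, with third moments bounded by an absolute constant. W.h.p. the added matrix has norm at most $3\sqrt n$, and $\|y_j\|\le2\Lambda\|\tilde U_j\|\le4\sqrt n$ for all $j$. Fact 3.5 now gives $\|\Phi\|\le C\beta\sqrt n$.

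The contribution of $\Phi$ to $M$ therefore has norm at most $C\delta^{1/54-1/100}\cdot\delta\sqrt n=o(\delta\sqrt n)$. ∎

### B.3 Proof of Lemma 5.3

Write $W_0=W-\delta UV^\top=O_1\operatorname{diag}(s^0)O_2^\top$, where $s_k^0=s_k-\delta\mathbf 1_{k\le r}\ge0$. Put $\lambda=2-\delta/2$. For $k\le r$, Fact 3.4 gives $\lambda-s^0_k\ge\delta/2-n^{-3/5}$. For $k>r$, we have $2-s_k\ge\delta$, so $\lambda-s^0_k\ge(2-s_k)/2$. Thus for all $k$,
$$\lambda-s_k^0\ge\delta/3,\qquad\lambda-s_k^0\ge c\,(\max\{k,r\}/n)^{2/3}.$$

For $a=1,2$, define $R_a=O_a\operatorname{diag}(\lambda-s^0)^{-1}O_a^\top$. Then $\|R_a\|\le3/\delta$. Group the indices into dyadic blocks ending at $m=r,2r,4r,\dots$, with the last block cut off at $n$. By (9),
$$(R_a)_{jj}\le C\sum_m(m/n)^{1/3}\le C.$$

Let $X$ be the dilation of $n^{-1/2}R_1^{1/2}NR_2^{1/2}$. Conditionally, it is a sum of independent centered matrices, one for each entry of $N$. We check the hypotheses of Fact 3.6.

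- The summand for $(j,k)$ has norm $n^{-1/2}|N_{jk}|\sqrt{(R_1)_{jj}(R_2)_{kk}}\le Cn^{-1/10}$.
- The covariance matrix of the entries has norm at most $\frac2n\|R_1\|\|R_2\|\,\delta n^{1/10}\le Cn^{4/7-9/10}$.
- The matrix $\mathbb E[NR_2N^\top]$ is diagonal, with entries $\sum_k\operatorname{Var}(N_{jk})(R_2)_{kk}\le Cc_1\delta n$. The same bound holds for $\mathbb E[N^\top R_1N]$. Hence $\|\mathbb EX^2\|\le3Cc_1$, which is at most $1/9$ for a small absolute $c_1$.

So $\|X\|\le1$ w.h.p. For unit vectors $x,y$, put $t=\frac12(x^\top R_1^{-1}x+y^\top R_2^{-1}y)$. The AM–GM inequality in the singular bases gives $x^\top W_0y\le\lambda-t$. Also
$$n^{-1/2}x^\top Ny\le\|R_1^{-1/2}x\|\,\|R_2^{-1/2}y\|\le t.$$
Hence $\|W_0+N/\sqrt n\|\le\lambda$. Property 1 of Lemma 5.2 completes the proof. ∎

### B.4 Proof of Theorem 5.4

Lemma 5.1 bounds the gains from above. For the constructions, take $\delta=c_2h^{2/5}$ with updates and $\delta=c_2h^{4/7}$ for masks, where $c_2$ is a small absolute constant. For large $n$ these values are at least $n^{-2/5}$ and $n^{-4/7}$, respectively. In both cases $\ell^2\ge\frac1{300}\log(1/\chi)$.

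**With updates.** Let $\omega=c_3\ell\delta^{-3/4}$. Independently for each position, set $\hat A_{jk}=\omega\operatorname{sign}(M_{jk})$ with probability $|M_{jk}|/\omega$, and set $\hat A_{jk}=0$ otherwise.

The entries of $N=M-\hat A$ are centered and bounded by $\omega\le n^{2/5}$. Their variances are at most $\omega|M_{jk}|\le\delta n^{1/10}$. By Lemma 5.2, the variance sums are at most $Cc_3\delta n$. For a small absolute $c_3$, Lemma 5.3 gives $\|A-\hat A\|\le(2-\delta/3)\sqrt n$ w.h.p.

The expected number of nonzeros in any row or column is at most $Cn\delta^{5/2}/(c_3\ell^2)$. This is at most $\chi n/2$ when $c_2$ is small.

**Masks.** We choose the kept entries from a set held out from the singular vector computation. Let $A^0$ and $\xi$ be independent standard Gaussian matrices, and put $t=\delta^{3/2}$. Mark each position independently with probability $t$. Let $A$ equal $\xi$ on the marked positions and $A^0$ elsewhere. Then $A$ satisfies Assumption 3.7. Given $A$, this coupling is realized by resampling its marked entries to obtain $A^0$.

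Construct $M$ from $A^0$. Let
$$\pi_\ell=\mathbb P(\ell\le g\le\ell+1),\qquad a=\mathbb E\big[g\,\mathbf 1\{\ell\le g\le\ell+1\}\big],$$
so that $a\ge\ell\pi_\ell\ge\delta^{1/100}$. Keep $A_{jk}$ exactly when all of the following hold:

- The position is marked.
- $\xi_{jk}\operatorname{sign}(M_{jk})\in[\ell,\ell+1]$.
- An independent coin with success probability $|M_{jk}|/(ta)\le\delta^{0.19}$ succeeds.

Given $A^0$ and $M$, the resulting entries $\hat A_{jk}$ are independent, with
$$\mathbb E\hat A_{jk}=M_{jk},\qquad\mathbb P(\hat A_{jk}\ne0)\le|M_{jk}|/\ell.$$
The expected number of nonzeros in any row or column is thus at most $Cn\delta^{7/4}/\ell^2\le\chi n/2$.

To bound the error, replace $\xi_{jk}$ by $\xi_{jk}\mathbf 1\{|\xi_{jk}|\le\log n\}$. W.h.p. this changes no entry, and it changes no conditional mean. The matrix
$$N=A-\hat A-(1-t)A^0+M$$
then has conditionally independent centered entries. W.h.p. $\max|A^0_{jk}|\le\log n$, and in that case these entries are bounded by $C\log n$. Since $A-\hat A$ equals $A^0$ on the unmarked positions,
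$$\operatorname{Var}(N_{jk})\le2t\big(1+(A^0_{jk})^2\big).$$
W.h.p. these variances are at most $\delta n^{1/10}$, and their row and column sums are at most $6tn=o(\delta n)$. Applying Lemma 5.3 to $A^0$ gives, w.h.p.,
$$\|A-\hat A\|\le\|A^0-M+N\|+t\|A^0\|\le(2-\delta/4)\sqrt n.$$

**Sparsity.** In both constructions, the number of nonzeros is conditionally a sum of independent indicators with mean at most $\chi n^2/2$. By Chernoff's inequality it is at most $\chi n^2$ w.h.p. If $\chi n/\log n\to\infty$, the same inequality and a union bound give at most $\chi n$ nonzeros in every row and column. ∎
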